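# On the Coherent Rayleigh-Fading Channel, the Best Fixed One-Bit Thresholds Are Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the average-power-limited Rayleigh-fading channel when the real and imaginary parts of its output are each quantized to one bit. The decoder knows the fading, but the quantizers and the transmitter do not. We show that zero thresholds maximize capacity among all thresholds at every signal-to-noise ratio (SNR), and among all Borel quantization regions when the SNR is at most $1/3$. The capacity per unit-energy is therefore exactly $2/\pi$ times that of the unquantized channel. Thus, none of the 2dB that Koch and Lapidoth recover with fading-dependent quantizers can be recovered with fixed ones.

## I. Introduction

We ask whether asymmetric one-bit quantizers are useful on a fading channel when they cannot follow the fading. The question concerns receivers with one comparator on the in-phase branch and one on the quadrature branch. Such a receiver typically learns the channel in the digital domain, so its channel knowledge reaches the decoder but not the comparators.

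On the Gaussian channel, a comparator with threshold zero loses a factor of $2/\pi$, or about 2dB, at low signal-to-noise ratio (SNR) [3]. Koch and Lapidoth showed that large thresholds and on-off keying remove this loss [2]. They obtained the same conclusion for the coherent Rayleigh-fading channel, using thresholds that depend on the fading [1, Th. 2]. For *fixed* quantizers, their results only place the capacity per unit-energy between $2/\pi$ and $1$ times the unquantized one. Coherent fading channels with zero thresholds or with phase quantizers have been studied in detail [4]–[7], but these works take the quantizer as given. We know of no earlier tight converse that covers nonzero thresholds.

One might expect fixed thresholds to retain part of the gain, since the transmitter can still use rare, strong pulses and the decoder knows which of them have faded. We show that they retain none. Moreover, this is not only an asymptotic statement: zero thresholds are optimal among all fixed thresholds at *every* SNR. For SNRs up to $1/3$ they are also optimal among all fixed quantization regions, which determines the capacity per unit-energy. We further show that, for every fading law that is symmetric about the origin and has unit second moment, thresholds that know the fading up to its sign still incur the full $2/\pi$ loss in capacity per unit-energy.

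The main step is an inequality stating that zero is the most informative threshold for a Gaussian scale mixture in Gaussian noise, once the mixture is also optimized under a power constraint. The closest earlier result is due to Kindler, O'Donnell, and Witmer [8] and is closely related to Borell's theorem [9]. It states that, for a *Gaussian* signal, half-spaces are most informative among regions of a *given probability*. In our problem the probability is free, and the transmitter may randomize the variance of the signal. This randomization is what produces the gain in [1].

Section II sets up the problem, and Section III states the main result. Section IV treats thresholds that know the fading up to its sign. Sections V and VI contain the proofs.

## II. Channel Model and Capacity

The unquantized output at time $k$ is
$$\tilde Y_k=H_kx_k+Z_k,\qquad k\in\mathbb Z.$$
The sequences $\{H_k\}$ and $\{Z_k\}$ are independent of each other, and each is i.i.d. circularly-symmetric complex Gaussian. The fading has variance $1$ and the noise has variance $\sigma^2$. From now on we drop the time index.

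Two Borel sets $\mathcal D_{\rm R},\mathcal D_{\rm I}\subset\mathbb R$ determine the bits
$$Y_{\rm R}=\mathbb 1\{\operatorname{Re}\tilde Y\in\mathcal D_{\rm R}\},\qquad Y_{\rm I}=\mathbb 1\{\operatorname{Im}\tilde Y\in\mathcal D_{\rm I}\}.$$
The sets are *fixed*: they may depend on the allowed power $\mathsf P$ and on $\sigma^2$, but not on the fading. The decoder observes $(Y_{\rm R},Y_{\rm I},H)$, so the capacity in nats is
$$C(\mathsf P;\mathcal D_{\rm R},\mathcal D_{\rm I})=\sup I(X;Y_{\rm R},Y_{\rm I}\mid H),$$
where $X$ is independent of $(H,Z)$ and satisfies $\mathsf E|X|^2\le\mathsf P$.

We write $C(\mathsf P)$ for the supremum of this capacity over all pairs of Borel sets. We write $C_{\rm thr}(\mathsf P)$ for its supremum over *threshold quantizers*
$$\mathcal D_{\rm R}=[\mathsf T_{\rm R},\infty),\qquad \mathcal D_{\rm I}=[\mathsf T_{\rm I},\infty),$$
and $C_{\rm sym}(\mathsf P)$ for its value when both thresholds are zero. The capacity per unit-energy is [10]
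$$\dot C(0)=\sup_{\mathsf P>0}\frac{C(\mathsf P)}{\mathsf P}.$$
Without quantization, or with fading-dependent thresholds, it equals $1/\sigma^2$ [1].

Throughout, $G$ is a standard Gaussian random variable with density $\varphi$ and distribution function $\Phi$. We put $Q=1-\Phi$ and $M=2\Phi-1$. Entropy is denoted by $\mathsf H(\cdot)$, the binary entropy function by $H_b(\cdot)$, and binary relative entropy by $d(\cdot\|\cdot)$. Finally,
$$\eta(z)=H_b(\Phi(z)),\qquad j(t)=\mathsf E\,\eta(\sqrt t\,G),\qquad f(t)=\log2-j(t).$$

## III. Main Result

The capacity with zero thresholds is known [5], [7]. In our notation it is $2f(\mathsf P/\sigma^2)$. Our contribution is the matching converse for other quantizers.

**Theorem 1.** *For the channel of Section II, the following hold.*

1. *For every $\mathsf P>0$,*
$$C_{\rm thr}(\mathsf P)=C_{\rm sym}(\mathsf P)=2f(\mathsf P/\sigma^2).$$
2. *If $\mathsf P/\sigma^2\le1/3$, then also $C(\mathsf P)=C_{\rm sym}(\mathsf P)$. Consequently,*
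$$\dot C(0)=\frac{2}{\pi\sigma^2}.$$

*Proof:* See Section V. ∎

The converse rests on the following inequality for a single branch.

**Proposition 1.** *Let $S\ge0$ satisfy $\mathsf ES\le s$, where $s>0$. Let $S$, $G$, and $N$ be independent, with $N$ standard Gaussian. For a Borel set $\mathcal D\subset\mathbb R$, put*
$$U=\sqrt S\,G,\qquad Y=\mathbb 1\{U+N\in\mathcal D\}.$$
*If $\mathcal D$ is a half-line, or if $s\le1/3$, then*
$$I(U;Y)\le f(s).$$

*Proof:* See Sections V-B to V-E. ∎

Since $f$ is concave (Lemma 2), Theorem 1 implies that thresholds dithered independently of the fading and the noise give no gain either, even if both ends know the dither. The proposition also applies to each branch of a channel with $n_{\rm r}$ receive antennas, any number of transmit antennas, and i.i.d. Rayleigh fading. With fixed thresholds and total power $\mathsf P$, the capacity of that channel is therefore at most $n_{\rm r}C_{\rm sym}(\mathsf P)$.

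For general $\mathcal D$, Proposition 1 does need a restriction on $s$. Let $S$ be uniform on $\{0,2s\}$, let $\mathcal D=\{y:y^2\ge2\log s\}$, and put $A=\int\eta(z)\,dz$. As $s\to\infty$, we have $\mathsf H(Y)=\log2-O(s^{-1}\log s)$. By the subadditivity of $H_b$,
$$\mathsf H(Y|U)\le\frac{A}{\sqrt{4\pi s}}+O\Big(\frac{\log s}{s}\Big),\qquad\text{whereas}\qquad j(s)\sim\frac{A}{\sqrt{2\pi s}}.$$
Hence $I(U;Y)>f(s)$ for large $s$. Using this region on both branches does not beat $C_{\rm sym}$ at high SNR, because the two bits are then strongly dependent. We leave open whether $C(\mathsf P)=C_{\rm sym}(\mathsf P)$ when $\mathsf P/\sigma^2>1/3$.

## IV. Thresholds That Know the Fading up to Its Sign

The thresholds in [1, Th. 2] depend on the real and imaginary parts of the faded pulse. A less demanding receiver might adapt its thresholds only to $|H|$, for instance through automatic gain control. The next theorem shows that this does not increase the capacity per unit-energy. In fact, withholding a single bit about $H$ from the thresholds removes the entire gain.

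**Theorem 2.** *Let the fading be i.i.d., not necessarily Gaussian, with $\mathsf E|H|^2=1$ and with $H$ and $-H$ equal in law. Allow all threshold quantizers whose thresholds are measurable functions of $H$ satisfying*
$$\mathsf T_{\rm R}(-h)=\mathsf T_{\rm R}(h),\qquad \mathsf T_{\rm I}(-h)=\mathsf T_{\rm I}(h),\qquad h\in\mathbb C.$$
*If the decoder knows the fading and the transmitter does not, then the capacity per unit-energy is $2/(\pi\sigma^2)$. It is achieved by zero thresholds.*

*Proof:* See Section VI. ∎

## V. Proof of Theorem 1

### A. Reduction to Proposition 1

Put $s=\mathsf P/\sigma^2$, and let $U_{\rm R}$ and $U_{\rm I}$ be the real and imaginary parts of $\sqrt2HX/\sigma$. Under this scaling, the noise on each branch is standard Gaussian. Given $X$, each of $U_{\rm R}$ and $U_{\rm I}$ is centered Gaussian with variance $S=|X|^2/\sigma^2$.

Given $(H,X)$, the two bits are independent, and their laws depend only on $U_{\rm R}$ and $U_{\rm I}$, respectively. Therefore
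$$
\begin{aligned}
I(X;Y_{\rm R},Y_{\rm I}|H)&=\mathsf H(Y_{\rm R},Y_{\rm I}|H)-\mathsf H(Y_{\rm R}|U_{\rm R})-\mathsf H(Y_{\rm I}|U_{\rm I})\\
&\le I(U_{\rm R};Y_{\rm R})+I(U_{\rm I};Y_{\rm I}).
\end{aligned}
$$
By Proposition 1, this is at most $2f(s)$ in both parts of the theorem.

For equality, take zero thresholds and $X$ uniform on $\sqrt{\mathsf P}\{\pm1,\pm i\}$. Given $H$, the four quadrants are equally likely, so the rate is $2\log2-2j(s)=2f(s)$.

For fixed regions, the capacity is concave in $\mathsf P$ and vanishes at zero, so its ratio to $\mathsf P$ is nonincreasing. The supremum defining $\dot C(0)$ may thus be restricted to $s\le1/3$. By Lemma 2 below, $f$ is concave with $f'(0)=1/\pi$. Since $f(0)=0$, this gives $\dot C(0)=2/(\pi\sigma^2)$.

It remains to prove Proposition 1.

### B. Three Lemmas

The first lemma concerns the Fisher information of a comparator,
$$K(z)=\frac{\varphi(z)^2}{\Phi(z)Q(z)}.$$
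This function is even, and $K(0)=2/\pi$. Put $\gamma=2-4/\pi=0.7267\ldots$

**Lemma 1.** *On $[0,\infty)$, the function $K(z)e^{z^2/2}$ is nondecreasing and $K(z)e^{\gamma z^2/2}$ is nonincreasing. In particular,*
$$\tfrac2\pi e^{-z^2/2}\le K(z)\le\tfrac2\pi e^{-\gamma z^2/2}.\tag{1}$$
*Furthermore, for all real $x$ and $y$,*
$$d(\Phi(x)\|\Phi(y))=\int_y^x\!\!\int_y^vK(w)e^{(w^2-v^2)/2}\,dw\,dv\le\frac{(x-y)^2}2,\tag{2}$$
*and, for $0\le y\le x$,*
$$d(\Phi(x)\|\Phi(y))\le\int_y^x(v-y)K(v)\,dv.\tag{3}$$

The bounds (1) are classical; the upper one is equivalent to Pólya's inequality [11].

*Proof:* We have
$$1-M(z)^2=\frac4\pi\int_0^1\frac{e^{-z^2(1+r^2)/2}}{1+r^2}\,dr,$$
because the two sides agree at zero and have the same derivative. Since $1-M^2=4\Phi Q$, it follows that
$$\frac{e^{-cz^2/2}}{K(z)}=2\int_0^1\frac{e^{z^2(1-c-r^2)/2}}{1+r^2}\,dr.$$
For $c=1$, the right-hand side (RHS) is nonincreasing in $z^2$. For $c=\gamma$, it is convex in $z^2$ with derivative $(2-\gamma)\pi/4-1=0$ at zero, so it is nondecreasing.

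The equality in (2) follows from
$$\partial_x\,d(\Phi(x)\|\Phi(y))=\varphi(x)\int_y^x\frac{K(w)}{\varphi(w)}\,dw.$$
The inequality in (2) is the Data Processing Inequality for two unit-variance Gaussians. Finally, (3) follows from (2) because $K(w)e^{w^2/2}\le K(v)e^{v^2/2}$ for $0\le w\le v$. ∎

The second lemma treats inputs of constant magnitude.

**Lemma 2.** *In the setting of Proposition 1, let $S=t$ be deterministic. Then $I(U;Y)\le f(t)$ for every Borel set $\mathcal D$. If $\mathcal D=[T,\infty)$, then also*
$$\mathsf H(Y|U)\ge j(t)\exp\Big(-\frac{T^2}{2(1+t)}\Big).\tag{4}$$
*Moreover, $f'(0)=1/\pi$ and*
$$0<f'(t)\le\frac{3}{8(1+t)^{3/2}},\qquad j(t)\le\frac{3}{4(1+t)^{1/2}},\qquad -f''(t)\ge\frac{\sqrt3}{4(1+t)^{5/2}}.\tag{5}$$

*Proof:* We first derive an identity of de Bruijn type. Fix $\tau\in\mathbb R$, and put $W_r=\tau\sqrt{1+r}+\sqrt r\,G$. Direct differentiation gives $\eta''(z)+z\eta'(z)=-K(z)$. Hence
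$$
\begin{aligned}
\frac{d}{dr}\mathsf E\,\eta(W_r)&=\frac{\tau\,\mathsf E\,\eta'(W_r)}{2\sqrt{1+r}}+\frac{\mathsf E\,\eta''(W_r)}2\\
&=\frac{\mathsf E[W_r\eta'(W_r)+\eta''(W_r)]}{2(1+r)}\\
&=-\frac{\mathsf EK(W_r)}{2(1+r)},
\end{aligned}
$$
where the second step uses Gaussian integration by parts. Since $\eta$ is integrable, $\mathsf E\,\eta(W_r)\to0$ as $r\to\infty$.

For $\mathcal D=[T,\infty)$ and $\tau=T/\sqrt{1+t}$, we have $\mathsf H(Y)=\eta(W_0)$ and $\mathsf H(Y|U)=\mathsf E\,\eta(W_t)$. Thus
$$I(U;Y)=\int_0^t\frac{\mathsf EK(W_r)}{2(1+r)}\,dr,\qquad \mathsf H(Y|U)=\int_t^\infty\frac{\mathsf EK(W_r)}{2(1+r)}\,dr.\tag{6}$$
For $\tau=0$, these integrals equal $f(t)$ and $j(t)$.

The variable $|\mu+\sqrt r\,G|$ is stochastically nondecreasing in $|\mu|$, and $K$ decreases on $[0,\infty)$. The first integral in (6) is therefore largest at $\tau=0$. This proves $I(U;Y)\le f(t)$ for half-lines.

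For other sets we use [8, Th. 3.1]: if $V$ and $V'$ are jointly Gaussian standard variables with correlation in $[0,1)$, then a half-line minimizes $\mathsf H(\mathbb 1\{V\in\mathcal A\}\mid V')$ among all Borel sets $\mathcal A$ with a given value of $\Pr(V\in\mathcal A)$. Taking $V=(U+N)/\sqrt{1+t}$ and $V'=G$ extends the bound to every $\mathcal D$.

Next put $R_c(z)=K(z)e^{cz^2/2}$. Completing the square gives
$$\mathsf EK(\mu+\sqrt r\,G)=\frac{e^{-c\mu^2/(2(1+cr))}}{\sqrt{1+cr}}\;\mathsf ER_c\Big(\frac\mu{1+cr}+\sqrt{\frac r{1+cr}}\,G\Big).\tag{7}$$
Since $R_1$ is nondecreasing in $|z|$, the choice $c=1$ yields
$$\mathsf EK(W_r)\ge e^{-\tau^2/2}\,\mathsf EK(\sqrt r\,G).$$
Together with (6), this proves (4).

By (6), $f'(t)=\mathsf EK(\sqrt t\,G)/(2(1+t))$. Applying (1), we obtain
$$\frac1{\pi(1+t)^{3/2}}\le f'(t)\le\frac1{\pi(1+t)\sqrt{1+\gamma t}}.$$
This gives $f'(0)=1/\pi$. Since $1/(\pi\sqrt\gamma)<3/8$, it also gives the first bound in (5), and integration from $t$ to infinity gives the second.

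Finally, (7) with $c=\gamma$ and $\mu=0$ shows that $(1+t)\sqrt{1+\gamma t}\,f'(t)$ is nonincreasing. Hence
$$-f''(t)\ge f'(t)\Big(\frac1{1+t}+\frac{\gamma}{2(1+\gamma t)}\Big)\ge\frac{1+\gamma/2}{\pi(1+t)^{5/2}}.$$
The last bound in (5) follows because $(1+\gamma/2)/\pi>0.4339>\sqrt3/4$. ∎

The third lemma limits what one bit reveals about a change in variance. Define
$$\delta(\rho)=\frac1\rho+\frac{\rho^2-3}2=\frac{\rho(\rho+2)}2\Big(1-\frac1\rho\Big)^2,\qquad\rho>0.\tag{8}$$

**Lemma 3.** *Let $p_v=\Pr(vG\in\mathcal D)$ for $v>0$. Then $d(p_\rho\|p_1)\le\delta(\rho)/2$ for every Borel set $\mathcal D$. If $\mathcal D$ is a half-line, then $d(p_\rho\|p_1)\le\delta(\rho)/4$.*

*Proof:* We may assume $0<p_1<1$. As in [1, Sec. V-B], we begin with the Neyman–Pearson lemma. For a given $p_1$, the extreme values of $p_\rho$ are attained by sets of the form $\{|y|\ge T\}$ or their complements. Since $d$ is convex and unchanged by complementing $\mathcal D$, it suffices to treat $p_v=2Q(T/v)$ with $T>0$.

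Let
$$F(v,w)=\tfrac12\delta(v/w)-d(p_v\|p_w).$$
Both $F$ and $\partial_wF$ vanish when $v=w$. Consequently,
$$F(\rho,1)=\int_1^\rho\!\!\int_w^\rho\big(-\partial_v\partial_wF\big)\,dv\,dw.$$
For $\rho<1$ both integrals reverse orientation, so in either case it suffices to show that the integrand is nonnegative. With $\tau=T/v$ and $x=T/w$, differentiation gives
$$-vw\,\partial_v\partial_wF=\frac\tau{2x}+\frac{x^2}{\tau^2}-2\tau\varphi(\tau)h(x),\tag{9}$$
where
$$h(x)=\frac{x\varphi(x)}{Q(x)}+\frac{2x\varphi(x)}{M(x)}.$$

We claim that $h(x)\le x^2+7/5$. Let $\theta=x(\sqrt{x^2+4}-x)/2$, so that $0<\theta<1$ and $x^2=\theta^2/(1-\theta)$. Birnbaum's inequality [12] states that $\varphi(x)/Q(x)\le(x+\sqrt{x^2+4})/2$ for $x\ge0$. The series $M(x)=2\varphi(x)(x+x^3/3+x^5/15+\cdots)$ has positive terms. Therefore
$$h(x)-x^2\le\theta+\frac3{3+x^2}=\theta+\frac{3(1-\theta)}{3-3\theta+\theta^2}.$$
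The RHS is at most $7/5$ if and only if $5\theta^3-22\theta^2+21\theta-6\le0$. On $[0,1]$ this cubic is largest at $\theta=3/5$, where it equals $-6/25$. This proves the claim.

Put $b=2\tau^3\varphi(\tau)$. Its maximum is at $\tau=\sqrt3$, so $b\le0.9251$. Multiplying (9) by $\tau^2$ and using the claim, we see that it suffices to prove
$$\tfrac75b\le(1-b)x^2+\frac{\tau^3}{2x}.$$
By the arithmetic-geometric mean inequality, the RHS is at least $3\big((1-b)\tau^6/16\big)^{1/3}$. After cubing, and noting that $(7/5)^3\cdot64/27<6.51$, it remains to verify
$$2\tau^3\varphi(\tau)\big(1+6.51\,\varphi(\tau)^2\big)\le1.\tag{10}$$

For $\tau\ge1.6$ we have $\varphi(\tau)^2\le0.01231$, so the left-hand side of (10) is at most $0.9251\cdot1.0802<1$. For $0<\tau\le1.6$, its derivative is
$$2\tau^2\varphi(\tau)\big[3-\tau^2-19.53(\tau^2-1)\varphi(\tau)^2\big].$$
This is positive because $3-\tau^2\ge0.44$ and $(\tau^2-1)\varphi(\tau)^2\le e^{-2}/(2\pi)<0.022$. Thus (10) holds for all $\tau>0$, which proves the first assertion.

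For a half-line, reflection and complementation allow us to take $\mathcal D=[T,\infty)$ with $T\ge0$. Then $p_v=\frac12\Pr(|vG|\ge T)$. The second assertion follows from the first because, by joint convexity, $d(p/2\|q/2)\le d(p\|q)/2$. ∎

### C. Low and Moderate SNR

We now prove Proposition 1. Put
$$\omega=\frac1{\sqrt{1+s}},\qquad\rho=\rho(t)=\sqrt{\frac{1+t}{1+s}},$$
and let $\ell(t)=j(s)-f'(s)(t-s)$ be the tangent to $j$ at $s$. Since $\ell$ is affine and decreasing,
$$\log2-\mathsf E\,\ell(S)\le f(s).\tag{11}$$
By (5), the function $j(t)-(3(1+t))^{-1/2}$ is convex. Comparing it with its tangent at $s$ yields
$$j(t)-\ell(t)\ge\frac{\omega}{\sqrt3}\,\delta(\rho).\tag{12}$$

Let $p(t)=\Pr(\sqrt{1+t}\,G\in\mathcal D)$. We have
$$
\begin{aligned}
I(U;Y)&=I(S;Y)+I(U;Y|S)\\
&\le\mathsf E\big[d(p(S)\|p(s))+f(S)\big].
\end{aligned}
$$
The first step holds because $S$, $U$, $Y$ form a Markov chain. The second follows from Lemma 2 and from replacing the law of $Y$ by the Bernoulli law of parameter $p(s)$. In view of (11) and (12), we obtain $I(U;Y)\le f(s)$ whenever
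$$d(p(t)\|p(s))\le\frac\omega{\sqrt3}\,\delta(\rho)\qquad\text{for all }t\ge0.\tag{13}$$

Lemma 3, applied to the set $\omega\mathcal D$, gives (13) for every Borel set if $\omega\ge\sqrt3/2$, that is, if $s\le1/3$. It gives (13) for every half-line if $\omega\ge\sqrt3/4$, that is, if $s\le13/3$.

By reflection and complementation, the only remaining case is
$$\mathcal D=[T,\infty),\qquad T\ge0,\qquad 0<\omega\le\sqrt3/4.$$
We split it according to the size of $T$.

### D. High SNR and Small Thresholds

Suppose that $T\le\frac54(1+\omega)$. We verify (13), noting that $1-p(t)=\Phi(T\omega/\rho)$.

If $\rho\ge1$, then
$$d(p(t)\|p(s))\le\frac{T^2\omega^2}2\Big(1-\frac1\rho\Big)^2\le\frac{\sqrt3\,\omega}2\Big(1-\frac1\rho\Big)^2\le\frac\omega{\sqrt3}\,\delta(\rho).$$
Here the first step uses (2), the second uses $T\le2$ and $\omega\le\sqrt3/4$, and the third uses (8).

Now let $\rho\le1$. By (1), $vK(v)\le2/(\pi\sqrt{\gamma e})<0.46$ for all $v\ge0$. Substituting $v=T\omega r$ in (3) therefore gives
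$$d(p(t)\|p(s))\le0.46\,T\omega\int_1^{1/\rho}\Big(1-\frac1r\Big)dr.$$
On the range of integration, $1/r\ge\rho\ge\omega$. Hence
$$\delta(\rho)=\int_1^{1/\rho}\Big(1-\frac1{r^3}\Big)dr\ge(1+\omega)\int_1^{1/\rho}\Big(1-\frac1r\Big)dr.$$
Since $0.46\cdot\frac54<1/\sqrt3$, this proves (13).

### E. High SNR and Large Thresholds

Suppose that $T\ge\frac54(1+\omega)$. Here we show that the bias of $Y$ outweighs any reduction of $\mathsf H(Y|U)$. Put
$$\tau(t)=\frac T{\sqrt{1+t}},\qquad a=\tfrac54\,\omega(1+\omega),\qquad\lambda=\tfrac{14}{15}\,a.$$
Note that $a<0.78$. With $m=\mathsf EM(\tau(S))$, we have $\Pr(Y=0)=(1+m)/2$. Pinsker's inequality and $(m-\lambda)^2\ge0$ give
$$\mathsf H(Y)\le\log2-\frac{m^2}2\le\log2-\lambda m+\frac{\lambda^2}2.$$
Since $\mathsf H(Y|U)=\mathsf H(Y|U,S)$, combining this with (4) yields
$$I(U;Y)\le\log2-\mathsf E\,\ell(S)-\mathsf E\,\Gamma_S(\tau(S)),$$
where
$$\Gamma_t(z)=\lambda M(z)-\frac{\lambda^2}2+j(t)e^{-z^2/2}-\ell(t).$$
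By (11), it suffices to prove $\Gamma_t(\tau(t))\ge0$ for every $t\ge0$.

The derivative
$$\Gamma_t'(z)=\varphi(z)\big(2\lambda-\sqrt{2\pi}\,j(t)z\big)$$
changes sign once, from positive to negative. Moreover, $\tau(t)=T\omega/\rho\ge ax$, where $x=\min\{1,1/\rho\}$. Thus
$$\Gamma_t(\tau(t))\ge\min\{\Gamma_t(ax),\Gamma_t(\infty)\}.\tag{14}$$
To bound the two terms, we note from (5) that
$$\ell(t)\le\ell(0)=j(s)+sf'(s)\le\tfrac38\,\omega(3-\omega^2)<0.458.\tag{15}$$

For the second term in (14), substituting $\lambda=\frac76\omega(1+\omega)$ gives
$$\Gamma_t(\infty)=\lambda-\frac{\lambda^2}2-\ell(t)\ge\frac\omega{72}\big(3+35\omega-71\omega^2-49\omega^3\big).$$
The cubic is concave on $[0,\sqrt3/4]$. It equals $3$ at the left endpoint and exceeds $0.8$ at the right one. Hence $\Gamma_t(\infty)>0$.

For the first term, the concavity of $M$ on $[0,\infty)$ and $M(0.78)>0.564$ give $M(z)\ge0.72z$ on $[0,0.78]$. Therefore
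$$\lambda M(ax)-\frac{\lambda^2}2\ge a^2(0.672x-0.436).\tag{16}$$

If $t\le s$, then $x=1$ and $j(t)\ge\ell(t)>0$. By (15) and (16),
$$\Gamma_t(a)\ge0.236\,a^2-\ell(t)\big(1-e^{-a^2/2}\big)\ge(0.236-0.229)\,a^2>0.$$

If $t\ge s$, then $x=1/\rho$, and
$$
\begin{aligned}
j(t)e^{-a^2x^2/2}-\ell(t)&\ge j(t)-\ell(t)-\tfrac12\,j(t)a^2x^2\\
&\ge\tfrac{\sqrt3}2\,\omega(1-x)^2-\tfrac38\,\omega a^2x^3\\
&\ge a^2\big(0.623(1-x)^2-0.163x^2\big).
\end{aligned}
$$
The second step follows from (12), (8), and the bound $j(t)\le\frac34\omega x$ in (5). The third follows because $x\le1$, $\omega\le\sqrt3/4$, and
$$\frac{\omega}{a^2}=\frac{16}{25\,\omega(1+\omega)^2}\ge0.7197.$$
Adding (16), we obtain
$$\Gamma_t(ax)\ge a^2\big(0.460x^2-0.574x+0.187\big)>0,$$
since the quadratic has a negative discriminant.

Both terms in (14) are thus positive. This completes the proof of Proposition 1, and with it that of Theorem 1. ∎

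## VI. Proof of Theorem 2

We first show that, for all real $a$ and $u$,
$$d(\Phi(a+u)\|\Phi(a))+d(\Phi(a-u)\|\Phi(a))\le\frac{2u^2}\pi.\tag{17}$$
By symmetry, we may assume $a,u\ge0$.

If $a^2\ge3$, then $K(a)<0.22$ by (1). By (3) and (2), respectively, the two terms in (17) are at most $0.11u^2$ and $0.5u^2$. Since $0.61<2/\pi$, this proves (17).

Now let $a^2\le3$. In (2), substitute $w=a\pm\alpha$ and $v=a\pm\beta$. The left-hand side of (17) becomes an integral over the triangle $0\le\alpha\le\beta\le u$, whose area is $u^2/2$. Put $\varepsilon=1-\gamma$ and $y=\beta-\varepsilon\alpha\ge0$. By (1), the integrand is at most
$$
\begin{aligned}
\frac4\pi e^{-\gamma a^2/2}e^{-(\beta^2-\varepsilon\alpha^2)/2}\cosh(ay)
&\le\frac4\pi e^{-\gamma a^2/2}e^{-y^2/2}\cosh(ay)\\
&\le\frac2\pi\big(e^{\varepsilon a^2/2}+e^{-\gamma a^2/2}\big)\\
&\le\frac4\pi.
\end{aligned}
$$
The first step holds because $\beta^2-\varepsilon\alpha^2-y^2=\varepsilon\alpha(2\beta-\alpha-\varepsilon\alpha)\ge0$. The second holds because $ay-y^2/2\le a^2/2$ and $-ay-y^2/2\le0$. The third holds because the sum in parentheses is convex in $a^2$, equals $2$ at $a^2=0$, and is less than $1.85$ at $a^2=3$. This proves (17).

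Define $U_{\rm R}$ and $U_{\rm I}$ as in Section V-A, and put $A_\nu=-\sqrt2\,\mathsf T_\nu(H)/\sigma$ for $\nu\in\{{\rm R},{\rm I}\}$. Replacing $H$ by $-H$ preserves the joint law of $(H,X)$, changes the sign of $U_\nu$, and leaves $A_\nu$ unchanged. We thus have
$$
\begin{aligned}
I(X;Y_{\rm R},Y_{\rm I}|H)&\le\sum_\nu\mathsf E\,d\big(\Phi(A_\nu+U_\nu)\,\|\,\Phi(A_\nu)\big)\\
&\le\frac{\mathsf E[U_{\rm R}^2+U_{\rm I}^2]}\pi\\
&\le\frac{2\mathsf P}{\pi\sigma^2}.
\end{aligned}
$$
The first step replaces the conditional output law given $H$ by the one induced by $X=0$. The second averages over the two signs of $H$ and applies (17).

For achievability, use zero thresholds and $X$ uniform on $\sqrt{\mathsf P}\{\pm1,\pm i\}$. The output is then uniform given $H$, so the rate is $\sum_\nu\mathsf E\,d(\Phi(U_\nu)\|1/2)$. By (2), $d(\Phi(u)\|1/2)/u^2\to1/\pi$ as $u\to0$. Fatou's lemma shows that the ratio of this rate to $\mathsf P$ has lower limit at least $2/(\pi\sigma^2)$ as $\mathsf P\downarrow0$. ∎
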